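# Joint Pushing and Caching with Independent Request Delays and a Lead Time: A Sharp Square-Root Law for the Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback of user requests raises the throughput of Joint Pushing and Caching (JPC). For $L$ items with i.i.d. uniform request delays and a buffer of size $N$, Chen and Poor's analysis gives a gain of about $1+\ln(L/N)$. This paper determines how large the gain can be when the delays are independent but not identically distributed. The optimal causal and statistical throughputs always obey $R_c\le\sqrt{2LR_s}$, and this bound is asymptotically tight. If no request arrives before the buffer can be filled once, the largest gain over all delay distributions and channel capacities is $(\kappa_N+o(1))\sqrt{L/(2N)}$ as $L/N\to\infty$. The constant $\kappa_N$ is an explicit integral of the throughput of *noncausal* JPC under Poisson requests. If the delay densities are instead held fixed while the capacity tends to infinity, the sharp constant is $\Gamma(N+\frac12)/(\sqrt N\,\Gamma(N))$, which is strictly smaller for every $N\ge2$.

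## I. Introduction

A base station can put idle spectrum to use by delivering content before it is requested. When the receiver buffer is small, the benefit depends on what is known about the request times. A feedback link supplies some of this knowledge, and it is natural to ask how much such a link can be worth.

Chen and Poor [1], [2] formulated JPC with noncausal, statistical, and causal Request Delay Information (RDI). For i.i.d. uniform delays and a fast channel, they found a statistical throughput of about $N$ and a causal throughput of about $N(1+\ln(L/N))$. The model was extended to multicasting in [3]. For stationary requests and no limit on pushing, the optimal causal policy caches the items with the largest hazard rates [4], [5]. To our knowledge, the largest possible ratio of causal to statistical throughput in JPC has not been determined, even in order of magnitude.

In this paper, we determine this ratio for independent delays, including its leading constant as $L/N\to\infty$. We assume that the buffer can be filled before the first request. The ratio grows like $\sqrt{L/N}$, whereas no i.i.d. delays give more than a logarithm. For $N\ge2$, the leading constant cannot be reached by fixing the delay densities and making the channel fast. It is reached by a system in which pushing opportunities are scarce.

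The upper bound starts from the dual of the statistical problem, viewed as a network flow. The level sets of the dual potentials split the throughput of any causal policy into noncausal problems, each of which is dominated by a queue with constant Poisson input. Three ingredients are borrowed. Running an adaptive policy on simulated outcomes is a technique from stochastic probing [6], [7]. The concavity of expected matroid rank under Poisson sampling is due to Dughmi, Roughgarden, and Yan [8]. Our fast-channel example uses uniform variables with a linear trend, which are known to produce order $\sqrt L$ records [9]; see also [10].

## II. System Model

We use the $(N,K,p_{\mathbf X})$-pushing model of [1]. A Base Station (BS) holds items $W_1,\dots,W_L$, and a user has a buffer for $N\le L$ items. Item $W_i$ is requested once, at time $X_i\in[0,t^{\max})$, or never, in which case $X_i=\infty$. The $X_i$ are independent throughout. The interval $[0,t^{\max})$ consists of $K$ equal timeslots, numbered from $0$, and one item can be pushed per timeslot. Thus $K$ is proportional to the channel capacity.

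Let $Y_i\in\{0,\dots,K-1,\infty\}$ be the timeslot of $X_i$, and put
$$q_{i,k}=\Pr\{Y_i=k\},\qquad \sigma_{i,k}=\Pr\{Y_i\ge k\}.$$
The buffer states satisfy
$$\mathcal S_0=\emptyset,\qquad |\mathcal S_k|\le N,\qquad |\mathcal S_{k+1}\setminus\mathcal S_k|\le1. \tag{1}$$
A request is a *hit* if $W_i\in\mathcal S_{Y_i}$. The throughput is the expected number of hits. We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

With statistical RDI, the buffer states are fixed in advance, and the optimal throughput is $R_s$. With causal RDI, the BS learns at the end of each timeslot which items were requested in it, and the optimal throughput over all policies is $R_c$. Our upper bounds use only (1) and the fact that $\mathcal S_k$ is determined by the requests before timeslot $k$. Randomization does not help, since the best random seed can be fixed. When $R_s>0$, we call $R_c/R_s$ the *feedback gain*.

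The system has a *lead time* if $q_{i,k}=0$ for all $i$ and all $k<N$. This excludes gains caused only by the empty initial buffer. For example, let every item be requested in timeslot $0$ with probability $1-\epsilon$, and in timeslot $2$ otherwise. Then $R_s\le N\epsilon$ and $R_c\ge1-(1-\epsilon)^L$, so the gain is at least $L/N$ in the limit $\epsilon\to0$.

We study two quantities:

- $G(N,L)$ is the supremum of the gain over all $K$ and all $p_{\mathbf X}$ with a lead time.
- $G_\infty(N,L)$ is the supremum of $\limsup_{K\to\infty}R_c/R_s$ over all fixed $p_{\mathbf X}$ whose marginals have densities on $[0,t^{\max})$.

## III. $(N,K,p_{\mathbf X})$-pushing with Simulated Feedback

In this section, we show that for every $K$ and all independent delays, with or without a lead time,
$$R_c\le\sqrt{2LR_s}. \tag{2}$$

### A. Replay Policy

Fix an optimal causal policy, defined on every request history. Let $\mathcal A_i$ be the set of timeslots in which it would cache $W_i$ if $Y_i$ were replaced by $\infty$. This set depends only on the other items. For $k\le Y_i$, the true and modified histories before timeslot $k$ agree, so $W_i\in\mathcal S_k$ exactly when $k\in\mathcal A_i$. With $\alpha_{i,k}=\Pr\{k\in\mathcal A_i\}$, independence gives
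$$R_c=\sum_{i,k}q_{i,k}\alpha_{i,k},\qquad \Pr\{W_i\in\mathcal S_k,\ Y_i\ge k\}=\sigma_{i,k}\alpha_{i,k}. \tag{3}$$

The replay policy draws an independent copy of $\mathbf X$, runs the causal policy on that copy, and uses the resulting buffer states. It needs no feedback. Hence (3) implies
$$R_s\ge\sum_{i,k}q_{i,k}\sigma_{i,k}\alpha_{i,k}. \tag{4}$$

### B. Throughput Analysis

Let $\rho_i=\sum_{k\in\mathcal A_i}q_{i,k}$, so that $R_c=\sum_i\mathbb E\rho_i$. We have
$$\sum_{k\in\mathcal A_i}q_{i,k}\sigma_{i,k}\ \ge\sum_{k,l\in\mathcal A_i,\ l\ge k}q_{i,k}q_{i,l}\ \ge\ \frac{\rho_i^2}{2}.$$
By (4) and the Cauchy–Schwarz inequality, $R_s\ge\frac12\sum_i\mathbb E\rho_i^2\ge R_c^2/(2L)$. This proves (2). Its tightness is shown in Section VI-A.

For comparison, consider i.i.d. delays with a lead time, and let $p=\Pr\{X_i<\infty\}$. Then $R_s=pN$. By (3), $\sum_i\alpha_{i,k}\le(N/\sigma_k)\wedge L$, where the item index is dropped. Since $q_k=\sigma_k-\sigma_{k+1}$,
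$$R_c\le\int_{1-p}^1\Big(\frac Ny\wedge L\Big)dy\le p\int_0^1\Big(\frac Ny\wedge L\Big)dy=\Big(1+\ln\frac LN\Big)R_s. \tag{5}$$
Thus no i.i.d. system with a lead time improves on the logarithmic gain of [1].

## IV. $(N,K,p_{\mathbf X})$-pushing with Noncausal RDI and Poisson Requests

In this section, we analyze an offline problem that supplies the constant $\kappa_N$.

### A. Optimal Policy

A *job* is an item together with one timeslot $k\ge N$ in which it must be in the buffer. Different jobs concern different items. A set of jobs is *servable* if one sequence of buffer states serves all of them.

By (1), at most $N+b-a$ items visit the buffer during timeslots $a,\dots,b$. A servable set therefore has at most $N+b-a$ jobs in each such interval. Conversely, under this condition, Hall's theorem assigns distinct pushing timeslots to the jobs, with a job in timeslot $k$ pushed in one of $k-N,\dots,k-1$. If each item is removed after its job, the buffer contains only items pushed in the last $N$ timeslots, so (1) holds.

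The servable sets are thus the independent sets of a transversal matroid. Let $r$ be its rank function. If job $i$ has weight $1/V_i$, where $V_i\in(0,\infty]$, the matroid greedy algorithm gives
$$\max_{\mathcal J\text{ servable}}\ \sum_{i\in\mathcal J}\frac1{V_i}=\int_0^\infty r(\{i:V_i\le v\})\,\frac{dv}{v^2}. \tag{6}$$

Suppose that $P$ consecutive timeslots contain $\mathbf n=(n_1,\dots,n_P)$ jobs. A maximum matching is obtained by taking the jobs in time order and giving each the earliest available pushing timeslot. Hence
$$r(\mathbf n)=\sum_k n_k\wedge s_k,\qquad s_{k+1}=\big[(s_k-n_k)^++1\big]\wedge N,\qquad s_1=N. \tag{7}$$
Apart from its initial value, this is the recursion for noncausal RDI in [1].

### B. Throughput Analysis

Let $f_P(\mathbf m)=\mathbb E\,r(\mathbf n)$, where the $n_k$ are independent Poisson variables with means $m_k$. Since rank is subadditive, we may define
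$$\varphi_N(m)=\lim_{P\to\infty}\frac{f_P(m,\dots,m)}P=\inf_P\frac{f_P(m,\dots,m)}P,\qquad \kappa_N=\frac14\int_0^\infty\frac{\varphi_N(m)}{m^{3/2}}\,dm. \tag{8}$$
The function $\varphi_N$ is nondecreasing and at most $m\wedge1$, so $\kappa_N\le1$. A change of variable gives
$$\int_0^\infty\varphi_N(cv^2)\frac{dv}{v^2}=2\kappa_N\sqrt c\qquad(c>0). \tag{9}$$

To evaluate $\varphi_N$, note that $Q_k=N-s_k$ obeys $Q_{k+1}=((Q_k+n_k)\wedge N-1)^+$. A pushing timeslot expires unused exactly when $Q_k+n_k=0$. In the steady state, therefore, $\Pr\{Q+n=0\}=1-\varphi_N(m)$, and $\Pr\{Q+n\le j\}=\Pr\{Q\le j-1\}$ for $1\le j<N$. Thus $F(z)=\sum_j\Pr\{Q\le j\}z^j$ satisfies
$$F(z)\big(e^{m(z-1)}-z\big)=1-\varphi_N(m)\pmod{z^N}.$$
The coefficient of $z^{N-1}$ in $F$ is $1$, which yields
$$\varphi_N(m)=1-\Bigg(\sum_{j=1}^N e^{jm}\frac{(-jm)^{N-j}}{(N-j)!}\Bigg)^{-1}. \tag{10}$$

We next show that a constant request rate is the most favorable one. For every $\mathbf m$ and every integer $w\ge N+P-1$,
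$$f_P(\mathbf m)\le w\,\varphi_N\Big(\frac{m_1+\dots+m_P}{w}\Big). \tag{11}$$

First, $f_P$ is concave, by the argument of [8]. Differentiating the Poisson probabilities gives
$$\frac{\partial^2f_P}{\partial m_k\partial m_l}=\mathbb E\big[r(\mathbf n+\mathbf e_k+\mathbf e_l)-r(\mathbf n+\mathbf e_k)-r(\mathbf n+\mathbf e_l)+r(\mathbf n)\big].$$
The bracket is $-1$ if the two added jobs are parallel non-loops after the existing jobs are contracted, and it is $0$ otherwise. The pairs $(k,l)$ with value $-1$ form a symmetric and transitive relation. The matrix of brackets is therefore the negative of a direct sum of all-one blocks and a zero block, so it is negative semidefinite. Hence $f_P$ and $\varphi_N$ are concave.

Now pad $\mathbf m$ with zeros to length $w$ and repeat it periodically. Different copies of $\mathbf m$ use disjoint pushing timeslots, so their ranks add. Each of the $w$ shifts of this sequence contains at least $j-1$ complete copies among its first $jw$ entries. The average of the shifts is constant, with value $\bar m=\sum_km_k/w$. By concavity, $(j-1)f_P(\mathbf m)\le f_{jw}(\bar m,\dots,\bar m)$. Dividing by $j$ and letting $j\to\infty$ proves (11).

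The case $P=1$, $w=N$ will govern fast channels. Let $\xi$ be a sum of $N$ independent unit exponential variables, so that $\Pr\{\mathrm{Poisson}(m)<N\}=\Pr\{\xi>m\}$. Differentiation in $m$ shows that
$$\chi_N(m):=\frac{f_1(Nm)}N=\mathbb E\Big[m\wedge\frac\xi N\Big].$$
The corresponding constant is
$$\gamma_N:=\frac14\int_0^\infty\frac{\chi_N(m)}{m^{3/2}}\,dm=\mathbb E\sqrt{\frac\xi N}=\frac{\Gamma(N+\frac12)}{\sqrt N\,\Gamma(N)}. \tag{12}$$
By (11), $\chi_N\le\varphi_N$. Hence $\gamma_N\le\kappa_N\le1$, and both constants tend to $1$ as $N\to\infty$.

For $N\ge2$, we have $\gamma_N<\kappa_N$. Indeed, $N+1$ jobs fail to be servable only if they all lie in one timeslot. Applying (11) with $P=2$, $w=N+1$, and equal rates gives, as $m\to0$,
$$m-\varphi_N(m)\le\Big(\frac{N+1}2\Big)^N\frac{m^{N+1}}{(N+1)!}+O(m^{N+2}).$$
On the other hand, $m-\chi_N(m)=N^Nm^{N+1}/(N+1)!+O(m^{N+2})$. Thus $\varphi_N(m)>\chi_N(m)$ for all small $m>0$.

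## V. $(N,K,p_{\mathbf X})$-pushing with Arbitrary Channel Capacity

In this section, we prove the main result. Put $g=\kappa_N\sqrt{L/(2N)}$. For all $1\le N\le L$,
$$G(N,L)\le g+2\sqrt g+8. \tag{13}$$
Moreover, whether $N$ is fixed or grows with $L$,
$$G(N,L)=(1+o(1))\,\kappa_N\sqrt{\frac L{2N}}\qquad\text{as }L/N\to\infty. \tag{14}$$

### A. Extremal Delays and Policy

We first prove the lower bound in (14) for fixed $N$. Fix an integer $P$, let $L\to\infty$, and put
$$\theta=N/L,\qquad n=\lfloor\theta^{-3/4}\rfloor,\qquad J=\lfloor L/P\rfloor.$$
Timeslots $0,\dots,N$ are followed by $J+n-1$ *rounds*. Each round consists of $N$ timeslots without requests and then $P$ *active* timeslots.

Label $JP$ items by pairs $(j,p)$, where $1\le j\le J$ and $1\le p\le P$. The other items are never requested. Item $(j,p)$ is requested in timeslot $N$ with probability $1-n\theta$. For each of the rounds $j,\dots,j+n-1$, it is requested in the $p$th active timeslot of that round with probability $\theta$. This system has a lead time.

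A statistical policy earns at most $N$ in timeslot $N$. In each round, at most $N+P-1$ items visit the buffer during the active timeslots, and each earns at most $\theta$. Since $n=o(L)$,
$$R_s\le N+(J+n)(N+P)\theta\le N\big(2+N/P+o(1)\big). \tag{15}$$

With feedback, the BS knows at the start of a round which items are still unrequested. In each of the rounds $n,\dots,J$, each active timeslot has exactly one item with $d$ possible request times left, for every $d=1,\dots,n$. That item is still unrequested with probability $d\theta$. If it is, it is requested in the current round with probability $1/d$. The BS treats it as a job of weight $1/d$ and serves a set of maximum weight. All the necessary pushes take place within the round.

By (6), the expected number of hits in such a round is $\int_0^\infty\mathbb E\,r(\mathbf n(v))v^{-2}dv$, where $\mathbf n(v)$ counts the jobs with $d\le v$ in each active timeslot. Substitute $m=\theta v^2/2$. For fixed $m$, we eventually have $v<n$. The $P$ counts are then independent sums of independent Bernoulli variables, whose parameters tend to zero and sum to $m+o(1)$. They therefore converge to independent Poisson variables of mean $m$. Since $r\le N+P-1$,
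$$\mathbb E\,r(\mathbf n(v))\to f_P(m,\dots,m)\ge P\varphi_N(m).$$
By Fatou's lemma and (9), the round earns at least $(1-o(1))P\kappa_N\sqrt{2\theta}$. There are $(1-o(1))L/P$ such rounds, so
$$R_c\ge(1-o(1))\,\kappa_N\sqrt{2NL}. \tag{16}$$

Dividing (16) by (15) and then letting $P\to\infty$ gives the lower bound in (14) for fixed $N$. Section VI-A shows that $G(N,L)\ge\gamma_N\sqrt{L/(2N)}-1$ for all $N\le L$. This covers $N\to\infty$, because $\gamma_N/\kappa_N\to1$. An arbitrary sequence of buffer sizes reduces to these two cases by passing to subsequences.

### B. Throughput Analysis

We now prove (13). Consider any system with a lead time, an optimal causal policy, and $0<\epsilon\le\frac12$.

*1) Reduction to late requests.* Call item $i$ *late* in timeslot $k$ if $\sigma_{i,k}\le\epsilon$. A late item stays late, and the probabilities $q_{i,k}$ of its late timeslots sum to at most $\epsilon$. By (3) and (4), the pairs $(i,k)$ that are not late contribute at most $R_s/\epsilon$ to $R_c$.

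Suppose that only $j<N$ items are ever late. Caching them from timeslot $N$ onward gives $R_s\ge j(1-\epsilon)\ge j\epsilon$. The gain is then at most $1/\epsilon+1$.

Otherwise, let $k_0>N$ be the first timeslot in which at least $N$ items are late. Fewer than $N$ items are late before $k_0$, and fewer than $2N$ items visit the buffer in timeslots $k_0,\dots,k_0+N-1$. Define $\tilde q_{i,k}=q_{i,k}$ if $(i,k)$ is late and $k\ge k_0+N$, and $\tilde q_{i,k}=0$ otherwise. Then
$$R_c\le\frac{R_s}\epsilon+3N+\sum_{i,k}\tilde q_{i,k}\alpha_{i,k}. \tag{17}$$

Let $\tilde R$ be the maximum of $\sum_k\sum_{W_i\in\mathcal S_k}\tilde q_{i,k}$ subject to (1). A statistical policy can choose $N$ items that are late at $k_0$ and hold them in timeslots $N,\dots,k_0-1$. It can then reach any buffer state by timeslot $k_0+N$. Hence
$$R_s\ge N(1-\epsilon)+\tilde R\ge2\sqrt{N(1-\epsilon)\tilde R}. \tag{18}$$

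Steps 2 to 5 show that
$$\sum_{i,k}\tilde q_{i,k}\alpha_{i,k}\le\tilde R+\kappa_N\sqrt{\frac{2L\tilde R}{1-\epsilon}}. \tag{19}$$
We may assume $\tilde R>0$, since otherwise $\tilde q\equiv0$.

*2) Dual potentials.* Build a network with nodes $u_k$, $l_k$, and $x_{i,k}$ for $0\le k<K$ and $1\le i\le L$. Its arcs are as follows.

| Arcs | Capacity | Reward |
|---|---|---|
| $u_{k-1}\to u_k,\quad l_{k-1}\to l_k,\quad x_{i,k-1}\to x_{i,k}$ | $\infty$ | $0$ |
| $l_k\to x_{i,k},\quad x_{i,k}\to u_k$ | $\infty$ | $0$ |
| $u_k\to l_k$ | $1$ | $0$ |
| a second arc $x_{i,k-1}\to x_{i,k}$ | $1$ | $\tilde q_{i,k}$ |

Send $N$ units from $u_0$ to $u_{K-1}$ with maximum reward. Some optimal flow is integral. Cycles stay at one index $k$ and earn nothing, so we may take this flow to be a sum of $N$ paths.

Each path describes one buffer position. The arc $u_k\to l_k$ pushes, in timeslot $k$, the item whose node the path visits next. The arc $x_{i,k}\to u_k$ releases the position at the end of timeslot $k$. The resulting states satisfy (1), and each reward $\tilde q_{i,k}$ is collected at most once and only if $W_i\in\mathcal S_k$. The maximum reward is therefore at most $\tilde R$.

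Linear programming duality now provides real node potentials, which we denote by the names of the nodes. The arcs of infinite capacity force $u_k$, $l_k$, and $x_{i,k}$ to be nondecreasing in $k$, with $l_k\le x_{i,k}\le u_k$. Writing $\Delta_{i,k}=x_{i,k}-x_{i,k-1}$, the dual objective satisfies
$$N(u_{K-1}-u_0)+\sum_k(u_k-l_k)+\sum_{i}\sum_{k\ge1}(\tilde q_{i,k}-\Delta_{i,k})^+\le\tilde R. \tag{20}$$
Put $q'_{i,k}=\tilde q_{i,k}\wedge\Delta_{i,k}$ for $k\ge1$, and $q'_{i,0}=0$. By (20), replacing $\tilde q$ by $q'$ lowers the left side of (19) by at most $\tilde R$.

*3) Decomposition into levels.* For real $h$, say that item $i$ has a job in timeslot $k$ *at level $h$* if $x_{i,k-1}<h\le x_{i,k}$ and $q'_{i,k}>0$. By monotonicity, an item has at most one job at each level. A pair with $q'_{i,k}>0$ is a job on an interval of levels of length $\Delta_{i,k}$. Therefore
$$\sum_{i,k}q'_{i,k}\alpha_{i,k}=\int H(h)\,dh,\qquad H(h)=\sum_{\text{jobs }(i,k)\text{ at }h}\frac{q'_{i,k}}{\Delta_{i,k}}\alpha_{i,k}. \tag{21}$$

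Define
$$w(h)=N\,\mathbf 1\{u_0<h\le u_{K-1}\}+\big|\{k:l_k<h\le u_k\}\big|.$$
By (20), $\int w(h)\,dh\le\tilde R$. If the first and last jobs at level $h$ lie in timeslots $a$ and $b$, then
$$w(h)\ge N+b-a. \tag{22}$$
To see this, note that $l_{b-1}<h\le u_a$. If $h>u_0$, the first term of $w(h)$ is $N$, and the second counts $k=a,\dots,b-1$. If $h\le u_0$, the second term counts $k=0,\dots,b-1$, which suffices because $a\ge N$.

*4) The bound at one level.* Fix a level $h$ that has jobs. Let $k_i$ be the timeslot of the job of item $i$, and abbreviate $q'_{i,k_i}$, $\Delta_{i,k_i}$, and $\sigma_{i,k_i}$ by $q'_i$, $\Delta_i$, and $\sigma_i$. Let $\Phi(\mathbf z)$ be the maximum weight of a servable set of these jobs under weights $\mathbf z$. It is a convex function of $\mathbf z$.

The indicators $Z_i=\mathbf 1\{Y_i\ge k_i\}$ are independent, because each item occurs only once. In every realization, the jobs with $W_i\in\mathcal S_{k_i}$ form a servable set. Hence (3) gives
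$$H(h)=\mathbb E\sum_{i:\,W_i\in\mathcal S_{k_i}}\frac{Z_iq'_i}{\sigma_i\Delta_i}\le\mathbb E\,\Phi\Big(\Big(\frac{Z_iq'_i}{\sigma_i\Delta_i}\Big)_i\Big).$$

Let $V_i$ have density $v/\Delta_i$ on the interval $I_{i,k_i}=(\sigma_i-q'_i,\sigma_i]$, and let $V_i=\infty$ with the remaining probability. Then
$$\Pr\{V_i<\infty\}\le\frac{\sigma_iq'_i}{\Delta_i}\le\sigma_i\le\epsilon,\qquad \mathbb E\frac1{V_i}=\frac{q'_i}{\Delta_i}.$$
We may therefore couple $V_i$ with $Z_i$, independently over $i$, so that $V_i=\infty$ whenever $Z_i=0$. Under this coupling, $\mathbb E[1/V_i\mid\mathbf Z]=Z_iq'_i/(\sigma_i\Delta_i)$. Jensen's inequality and (6) yield
$$H(h)\le\mathbb E\,\Phi\big((1/V_i)_i\big)=\int_0^\infty\mathbb E\,r(\{i:V_i\le v\})\,\frac{dv}{v^2}.$$

A Bernoulli variable of mean $p\le\epsilon$ is stochastically dominated by a Poisson variable of mean $p/(1-\epsilon)$, since $-\ln(1-p)\le p/(1-\epsilon)$. Put $M_h(v)=\sum_i\Pr\{V_i\le v\}$. Monotonicity of rank, (11), and (22) give
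$$H(h)\le\int_0^\infty w(h)\,\varphi_N\Big(\frac{M_h(v)}{(1-\epsilon)w(h)}\Big)\frac{dv}{v^2}. \tag{23}$$

*5) Summation over levels.* For each item, the intervals $I_{i,k}\subseteq(\sigma_{i,k+1},\sigma_{i,k}]$ are disjoint. Consequently,
$$\int M_h(v)\,dh=\sum_{i,k}\int_{I_{i,k}\cap(0,v]}y\,dy\le\frac{Lv^2}2.$$
Because $\varphi_N$ is concave and nondecreasing with $\varphi_N(0)=0$, the function $(w,M)\mapsto w\varphi_N(M/w)$ is concave, homogeneous, and nondecreasing in both arguments. We integrate (23) over the levels that have jobs and apply Jensen's inequality. With (9), this gives
$$\int H(h)\,dh\le\int_0^\infty\tilde R\,\varphi_N\Big(\frac{Lv^2}{2(1-\epsilon)\tilde R}\Big)\frac{dv}{v^2}=\kappa_N\sqrt{\frac{2L\tilde R}{1-\epsilon}}.$$
Together with (21) and Step 2, this proves (19).

Finally, (18) implies $3N+\tilde R\le6R_s$. Combining (17)–(19), we obtain
$$\frac{R_c}{R_s}\le\frac1\epsilon+6+\frac g{1-\epsilon}.$$
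This bound also covers the first case of Step 1. The choice $\epsilon=1/(2+\sqrt g)$ gives (13) and completes the proof of (14).

## VI. $(N,K,p_{\mathbf X})$-pushing with High Channel Capacity

In this section, the delay densities are fixed and $K\to\infty$, as in the asymptotic analysis of [1]. Put $g_\infty=\gamma_N\sqrt{L/(2N)}$. We show that for all $1\le N\le L$,
$$g_\infty-1\le G_\infty(N,L)\le g_\infty+2\sqrt{g_\infty}+8. \tag{24}$$

### A. Extremal Delays and Policy

For $\tau>0$, let $X_i=i\tau/L+U_i$, where the $U_i$ are independent and uniform on $(0,1)$. This system has a lead time for all large $K$. The densities are at most $1$ and $t^{\max}=1+\tau$, so $R_s\le N(1+\tau)$.

The causal policy keeps the $N$ unrequested items with the smallest indices, and pushes the next one after each hit. With probability tending to one as $K\to\infty$, no two requests fall in the same or adjacent timeslots. On this event, $W_i$ is a hit exactly when
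$$D_i:=|\{j<i:X_j>X_i\}|<N.$$

Given $U_i=1-y$, the count $D_i$ is a sum of independent Bernoulli variables with parameters $(y-(i-j)\tau/L)^+\le y$. Its mean is at most $Ly^2/(2\tau)$. It is therefore dominated by a Poisson variable of mean $\frac L{2\tau}\big(\frac y{1-y}\big)^2$. With $V=\sqrt{2\tau\xi/L}$, we get
$$\Pr\{D_i<N\}\ge\int_0^1\Pr\Big\{V>\frac y{1-y}\Big\}dy=\mathbb E\frac V{1+V}\ge\mathbb EV-\mathbb EV^2.$$
Summing over $i$ and using (12),
$$\liminf_{K\to\infty}R_c\ge\gamma_N\sqrt{2\tau NL}-2\tau N. \tag{25}$$
The choice $\tau=1$ shows that both $G_\infty(N,L)$ and $G(N,L)$ are at least $g_\infty-1$.

The same delays show that (2) is tight. Fix $\eta\in(0,\frac12]$ and take $\tau=\eta L/N-1$, so that $R_s\le\eta L$. Let $N\to\infty$ and $L/N\to\infty$, with $K$ sufficiently large for each pair $(N,L)$. Given $y$, the mean and variance of $D_i$ are at most $(1+o(1))Ny^2/(2\eta)$. By Chebyshev's inequality, $D_i<N$ with probability tending to one for every $y<\sqrt{2\eta}$, uniformly in $i$. Hence $R_c\ge(\sqrt{2\eta}-o(1))L$. Thus (2) is asymptotically attained at every statistical hit ratio in $(0,\frac12]$.

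### B. Throughput Analysis

Let $\mathrm{top}_N(\mathbf z)$ be the sum of the $N$ largest entries of $\mathbf z$. Without the pushing constraint, and with a free initial state, the statistical throughput is
$$\bar R_s=\sum_k\mathrm{top}_N(q_{1,k},\dots,q_{L,k})\ge R_s.$$

We first show that $\bar R_s/R_s\to1$ as $K\to\infty$. Let $\mathbf p(t)$ be the vector of delay densities. Convexity gives $\bar R_s\le\int\mathrm{top}_N(\mathbf p(t))\,dt$. Now divide the lifetime into a fixed number of equal frames, and in each frame load the $N$ items most likely to be requested in it. Loading takes $O(N)$ timeslots per frame, so its cost vanishes as $K\to\infty$. As the frames are refined, the frame averages of $\mathbf p$ converge to $\mathbf p$ in $L^1$. Since $\mathrm{top}_N$ is Lipschitz, $\liminf_KR_s\ge\int\mathrm{top}_N(\mathbf p(t))\,dt$, as required.

Next, repeat Section V-B with $\bar R_s$ in place of $R_s$, and with $\tilde R=\sum_k\mathrm{top}_N(\tilde q_{1,k},\dots,\tilde q_{L,k})$. Step 1 now needs no lead time, because $\bar R_s$ allows any buffer state in every timeslot. In Step 2, let $\theta_k$ be the $N$th largest of the $\tilde q_{i,k}$, and choose
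$$l_k=x_{i,k}=u_k=\theta_0+\dots+\theta_k.$$
These potentials satisfy (20) with equality.

All jobs at a given level now lie in one timeslot, and $w(h)=N$. Hence (23) holds with $\chi_N$ in place of $\varphi_N$. The function $\chi_N$ is also concave, nondecreasing, and zero at the origin, so Step 5 holds with $\gamma_N$ in place of $\kappa_N$. We conclude that $R_c/\bar R_s\le g_\infty+2\sqrt{g_\infty}+8$ for every $K$. Letting $K\to\infty$ proves (24).

## VII. Numerical Results

In this section, we evaluate the formulas above. By (10), $\varphi_1(m)=1-e^{-m}$, so $\kappa_1=\gamma_1=\sqrt\pi/2$ and $G(1,L)\sim\sqrt{\pi L/8}$. For $N=2$, we have $\varphi_2(m)=1-\sum_{j\ge0}m^je^{-(j+2)m}$, which gives
$$\kappa_2=\sqrt{\frac\pi2}-\frac14\sum_{j\ge1}\frac{\Gamma(j-\frac12)}{(j+2)^{j-1/2}}\approx0.9616,\qquad\gamma_2\approx0.9400.$$

The table compares the i.i.d. bound (5) with the lower bound $g_\infty-1$ and the upper bound (13). We use $\kappa_N\le1$ when $N>1$, and all bounds are rounded outward.

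| $N$ | $L$ | i.i.d. gain, at most | $G(N,L)$, at least | $G(N,L)$, at most |
|---|---|---|---|---|
| 1 | $10^4$ | 10.3 | 61.6 | 86.5 |
| 5 | $10^4$ | 8.7 | 29.8 | 50.9 |
| 5 | $10^6$ | 13.3 | 307.4 | 359.8 |
| 100 | $10^6$ | 10.3 | 69.6 | 95.6 |

The lower bounds in the table use uniform delays, as the simulations in [1] do. The only change in the delay model is that the request windows are staggered.

## VIII. Conclusion

We have determined how far feedback can raise the throughput of $(N,K,p_{\mathbf X})$-pushing with independent request delays and a lead time. As $L/N\to\infty$, the largest gain is $(\kappa_N+o(1))\sqrt{L/(2N)}$, compared with at most $1+\ln(L/N)$ for i.i.d. delays. The result connects the three forms of RDI, since the extremal ratio of causal to statistical throughput is set by the noncausal throughput under Poisson requests. For fixed densities and unbounded capacity, the constant is $\gamma_N$. Feedback therefore reaches its largest relative value on a rate-limited channel when $N\ge2$ is fixed and $L$ is large.
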